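\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\Ren}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free R\'enyi and Pointwise Guarantees\\ for Preconditioned Annealed Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampler for a multimodal target should not lose modes of small weight, and a Kullback--Leibler (KL) bound does little to prevent this. Baldassari, Garnier, S{\o}lna and de Hoop proved that preconditioned annealed Langevin dynamics (ALD), run for time $T$ on a diagonal Gaussian mixture, has KL bias at most $\K/T$ for an explicit spectral constant $\K$. We extend their theorem to R\'enyi divergences of every order $\alpha$. The bound is $\alpha\K^*/T$, where $\K^*$ is their constant with the average over components replaced by a supremum. It needs no functional inequality, no commutation of the covariances, and only a one-sided curvature bound in place of Gaussianity. When the preconditioner is proportional to the smoothing covariance, we prove more: the output density is everywhere at least $e^{-\epsilon}$ times the target density, with an explicit log-determinant $\epsilon$ whose leading constant is optimal. For every other preconditioner, the worst-case bias has exact order $\min\{\alpha/T,1\}$. Together, these results characterize the spectra for which the pointwise guarantee holds uniformly in the dimension and the mixture.
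\end{abstract}

\section{Introduction}

A Langevin diffusion can take an exponentially long time to move between the modes of its target. Annealed Langevin dynamics (ALD) avoids waiting for these transitions: it starts from a smoothed version of the target and follows the score while the smoothing is removed \cite{song}. Its law lags behind the annealing path, and the resulting bias has to be controlled by the time horizon $T$. For targets that come from function-space problems, this control should survive the addition of new coordinates.

Baldassari, Garnier, S{\o}lna and de Hoop \cite[Theorem 3.1]{bgsh} obtained such a guarantee. Suppose that the target $\rho_\star$ is a Gaussian mixture on $\R^d$ with weights $w_i$. Suppose also that the component covariances, the smoothing covariance $C$ and the preconditioner $\Gamma$ are diagonal, with entries $\sigma_{ij}$, $\lambda_j$ and $\gamma_j$. Then the output law $q_T$ satisfies
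\begin{equation}\label{eq:source}
\KL(\rho_\star\|q_T)\le\frac{\K_d}{T},\qquad
\K_d=\frac1{16}\sum_{i}w_i\sum_{j=1}^d\frac{\lambda_j}{\gamma_j}\log\Big(1+\frac{\lambda_j}{\sigma_{ij}}\Big).
\end{equation}
Neither the positions of the modes nor a mixing time appears in this bound.

A single light mode shows what \eqref{eq:source} leaves open. If a region has target mass $w\ll\epsilon$, a law that gives it mass about $we^{-\epsilon/w}$ can still have KL error $\epsilon$. So \eqref{eq:source} certifies that ALD keeps a fixed fraction of this mode only when $T$ is of order $\K_d/w$. We therefore ask: \emph{does ALD retain every region of the target, however small its mass, within a horizon independent of the dimension and of the barriers between modes?}

The answer depends on the preconditioner, and comes in three parts.
\begin{itemize}
\item For every preconditioner, \eqref{eq:source} is the case $\alpha=1$ of a R\'enyi bound valid for all $\alpha<\infty$ and all $T$ (Theorem~\ref{thm:renyi}). A horizon of order $\K_d^*\log(1/w)$ then suffices for a region of mass $w$. The theorem also covers non-Gaussian components, non-commuting covariances, and the divergence with its arguments exchanged.
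\item If $\Gamma$ is proportional to $C$, the dependence on $w$ disappears: $q_T\ge e^{-\epsilon}\rho_\star$ on the whole space (Theorem~\ref{thm:pointwise}).
\item No other preconditioner has this property uniformly over mixtures. For the other preconditioners our R\'enyi bound has the optimal order in both $\alpha$ and $T$, throughout $1\le\alpha\le T$ (Theorem~\ref{thm:optimal}).
\end{itemize}
Section~\ref{sec:setting} describes the targets, Section~\ref{sec:ald} states the upper bounds, and Section~\ref{sec:optimal} states the lower bounds. All proofs are in the appendices.

\subsection*{Related Work}

The closest result is \eqref{eq:source}. Its proof uses the path-space comparison of Guo, Tao and Chen \cite{guo}, which was applied to diffusion paths in \cite{cordero}. The sequel \cite{bgsh2} treats time discretization, again in KL divergence and for diagonal Gaussian mixtures.

A second approach differentiates a divergence between time marginals. In this way Nitanda et al.\ \cite{nitanda} bound $\KL(q_T\|\rho_\star)$ at rate $1/T$ under an exponential moment condition on the velocity of the path; with exact initialization they need no log-Sobolev inequality. The KL bounds of Habring and Zach \cite{habring} and the R\'enyi tracking bounds of Xin, Zhan and Zhang \cite{xin} do assume such an inequality, whose constant degenerates as the modes separate. These three works allow more general paths than ours and also treat discretization. Guarantees of R\'enyi order infinity are known for other algorithms in convex settings \cite{kook}.

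Our proofs borrow several ideas. Differentiating a R\'enyi divergence along a Langevin diffusion follows \cite{vempala}. Controlling the score under a tilted law by integration by parts is a device of \cite{chewi}; here its weight is chosen to complete a square exactly. The one-sided curvature bound for Gaussian convolutions is well known \cite{eldan,mikulincer}. Lemma~\ref{lem:fk} is an identity from nonequilibrium statistical mechanics \cite{crooks,vaikun}. For a time-independent gradient drift, the logarithmic growth in Lemma~\ref{lem:heat} is related to the polynomial $L^\infty$ growth of Schr\"odinger semigroups \cite{simon,ouhabaz}; we need a time-dependent, anisotropic form with exact constants. The mechanism behind Theorem~\ref{thm:optimal}(a) is Parrondo's reversible ratchet \cite{parrondo}, which we analyze with the correctors of periodic homogenization \cite{blp}.

\section{Problem Setting}\label{sec:setting}

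We work on $\R^d$, which may be thought of as the span of the first $d$ basis vectors of a Hilbert space. The upper bounds involve $d$ only through spectral quantities, so we omit the superscript $d$ from laws and matrices.

For a positive-definite matrix $\Sigma$, let $\cS(\Sigma)$ be the set of probability densities $\pi:\R^d\to(0,\infty)$ such that
\[
x\mapsto\log\pi(x)+\tfrac12\ip{x}{\Sigma^{-1}x}\quad\text{is convex.}
\]
This condition limits how sharp a peak can be. It places no restriction on the number of peaks or the depth of the valleys between them.

\begin{assumption}[One-sided curvature]\label{ass}
The target is a finite or countable mixture $\rho_\star=\sum_{i\in I}w_i\pi_i$, with positive weights and $\pi_i\in\cS(\Sigma_i)$.
\end{assumption}

The model of \cite{bgsh} is the case $\pi_i=\N(m_i,\Sigma_i)$ with diagonal $\Sigma_i$. The class $\cS(\Sigma)$ also contains $\mu*\N(0,\Sigma)$ for every probability measure $\mu$. It contains every posterior proportional to $e^{-\Phi}\N(0,\Sigma_0)$ with $\nabla^2\Phi+\Sigma_0^{-1}\preceq\Sigma^{-1}$. Since sums of log-convex functions are log-convex, $\rho_\star$ itself lies in $\cS(\Sigma)$ whenever $\Sigma_i\succeq\Sigma$ for all $i$.

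We measure errors by the R\'enyi divergences
\[
\Ren_\alpha(\rho\|q)=\frac1{\alpha-1}\log\int\rho^\alpha q^{1-\alpha},\qquad
\Ren_1=\KL,\qquad \Ren_\infty(\rho\|q)=\log\operatorname*{ess\,sup}\frac\rho q .
\]
They increase with $\alpha$. Each is jointly lower semicontinuous under weak convergence \cite[Theorem 19]{erven}.

\section{Annealed Langevin Dynamics}\label{sec:ald}

We study the dynamics of \cite{bgsh} without modification. Let $C$ and $\Gamma$ be arbitrary positive-definite matrices. For $T>0$ put
\[
\kappa_t=1-t/T,\qquad \rho_t=\rho_\star*\N(0,\kappa_tC),
\]
and let $q_t$ be the law of
\begin{equation}\label{eq:ald}
dX_t=\Gamma\nabla\log\rho_t(X_t)\,dt+\sqrt{2\Gamma}\,dW_t,\qquad X_0\sim\rho_0 .
\end{equation}
The relevant spectral quantities are
\[
k_i(\kappa)=\frac1{16}\Tr\big(C\Gamma^{-1}C(\Sigma_i+\kappa C)^{-1}\big),\qquad
\K_d=\int_0^1\sum_iw_ik_i(\kappa)\,d\kappa,\qquad
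\K_d^*=\int_0^1\sup_ik_i(\kappa)\,d\kappa .
\]
In the diagonal case, $\K_d$ is the constant in \eqref{eq:source}.

Equation \eqref{eq:ald} always has a unique solution on $[0,T)$. This solution extends continuously to $T$ if $\K_d^*<\infty$, or if $\rho_\star$ lies in some $\cS(\Sigma)$; see Lemma~\ref{lem:reg}. The remaining case concerns only the KL bound below, and there we take the existence of $X_T$ as given, as in \cite{bgsh}.

\subsection*{Annealing-Induced Bias at Finite Orders}

\begin{theorem}\label{thm:renyi}
Let Assumption~\ref{ass} hold, and let $d\ge1$ and $T>0$.
\begin{enumerate}
\item[(a)] We have $\KL(\rho_\star\|q_T)\le\K_d/T$, and for every $1<\alpha<\infty$,
\[
\Ren_\alpha(\rho_\star\|q_T)\le\frac\alpha T\,
\min\Big\{\K_d^*,\ \K_d+\K_d^*\sqrt{(\alpha-1)(2\alpha-1)\K_d^*/T}\Big\}.
\]
\item[(b)] Let $\Lambda$ be the largest eigenvalue of $\Gamma^{-1}C$. For $1\le\alpha<2T/\Lambda$,
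\[
\Ren_\alpha(q_T\|\rho_\star)\le\frac{\alpha\K_d^*}{T}\cdot\frac{4}{\big(1+\sqrt{1-\alpha\Lambda/(2T)}\big)^2}.
\]
\end{enumerate}
\end{theorem}

If $\sup_d\K_d^*<\infty$, the single horizon $T=\alpha\epsilon^{-1}\sup_d\K^*_d$ therefore gives $\Ren_\alpha(\rho_\star\|q_T)\le\epsilon$ in every dimension. Part (b) is dimension-uniform if $\Lambda$ stays bounded as well. We add three comments.
\begin{itemize}
\item For a finite mixture, $\K_d\le\K_d^*\le\K_d/\min_iw_i$. The spectral condition of \cite{bgsh} thus controls all finite orders in (a). For a countable diagonal mixture, our condition at $\alpha>1$ is stronger than their averaged one. It follows from $\sum_j\lambda_j^2/(\gamma_j\inf_i\sigma_{ij})<\infty$, which is assumed in \cite{bgsh2}. In both cases the leading term of the bound, as $T\to\infty$, is $\alpha\K_d/T$.
\item H\"older's inequality gives $q_T(A)\ge e^{-\alpha\K_d^*/T}\rho_\star(A)^{\alpha/(\alpha-1)}$ for every Borel set $A$. No restriction links $\alpha$ to $T$, so we may optimize over $\alpha$ and obtain
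\[
\sqrt{\log\frac1{q_T(A)}}\le\sqrt{\log\frac1{\rho_\star(A)}}+\sqrt{\frac{\K_d^*}{T}} .
\]
This gives the horizon $\K_d^*\log(1/w)$ announced in the introduction.
\item An initialization error is additive. If $X_0$ has a smooth density $q_0$ with $\inf q_0/\rho_0>0$, the proof gives $\Ren_\alpha(\rho_\star\|q_T)\le\Ren_\alpha(\rho_0\|q_0)+\alpha\K_d^*/T$.
\end{itemize}

\subsection*{Pointwise Control of the Bias}

Theorem~\ref{thm:renyi} says nothing at $\alpha=\infty$. We reach this endpoint by a different argument when the preconditioner is \emph{matched}, meaning that $\Gamma=\gamma C$ for a scalar $\gamma>0$.

\begin{theorem}\label{thm:pointwise}
Let $\rho_\star\in\cS(\Sigma)$ and $T>0$.
\begin{enumerate}
\item[(a)] For every $\Gamma$, we have $\Ren_\infty(\rho_\star\|q_T)\le\frac12\log\det(\Id+\Sigma^{-1}C)$.
\item[(b)] If $\Gamma=\gamma C$, then
\begin{equation}\label{eq:pointwise}
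\Ren_\infty(\rho_\star\|q_T)\le\epsilon_T:=\frac1{4\gamma T}\log\det\big(\Id+2\gamma T\,\Sigma^{-1}C\big).
\end{equation}
Equivalently, $q_T(A)\ge e^{-\epsilon_T}\rho_\star(A)$ for every Borel set $A$.
\end{enumerate}
\end{theorem}

For a matched preconditioner and a common covariance $\Sigma$, the bound \eqref{eq:source} equals $(16\gamma T)^{-1}\log\det(\Id+\Sigma^{-1}C)$. Passing from KL to the strongest R\'enyi divergence thus costs a factor $4$ outside the logarithm and a factor $2\gamma T$ inside it. The output is then a mixture in which the exact target has weight $e^{-\epsilon_T}$. In particular, its total variation error is at most $\epsilon_T$, whereas \eqref{eq:source} gives order $T^{-1/2}$.

\section{Optimality and the Role of the Preconditioner}\label{sec:optimal}

The bound \eqref{eq:source} and our bounds are uniform over the means and the number of components. To test them in the same sense, fix $\Sigma,C,\Gamma$ and define
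\[
\mathcal M_\alpha^d(T)=\sup\Big\{\Ren_\alpha(\rho_\star\|q_T):\ \rho_\star=\sum_{i=1}^nw_i\N(m_i,\Sigma),\ n<\infty\Big\}.
\]
For diagonal matrices, all these targets belong to the model of \cite{bgsh}.

\begin{theorem}\label{thm:optimal}
Fix $d$ and positive-definite matrices $\Sigma,C,\Gamma$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is not proportional to $C$, there are $c,T_0>0$ such that
\[
c\min\{\alpha/T,1\}\le\mathcal M^d_\alpha(T)\le c^{-1}\min\{\alpha/T,1\}
\qquad\text{for all }T\ge T_0,\ 1\le\alpha\le\infty .
\]
\item[(b)] If $\Gamma=\gamma C$, then as $T\to\infty$,
\[
\mathcal M^d_\infty(T)=(1+o(1))\,\epsilon_T=(1+o(1))\frac{d\log T}{4\gamma T}.
\]
\end{enumerate}
\end{theorem}

At $\alpha=1$, part (a) shows that for an unmatched preconditioner the rate $1/T$ in \eqref{eq:source} cannot be improved uniformly over mixtures. The reason is a transport effect. When the smoothing is removed from an asymmetric periodic array of modes, an unmatched dynamics moves mass along the array, by a distance that does not shrink with $T$. If the weights of the modes vary on a length scale of order $\sqrt T$, diffusion has no time to undo this shift. For a matched preconditioner the shift vanishes.

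Combining Theorems~\ref{thm:pointwise} and~\ref{thm:optimal} determines when the pointwise guarantee survives refinement.

\begin{corollary}\label{cor}
Let $\Sigma,C,\Gamma$ be the diagonal truncations of fixed positive sequences $(\sigma_j)$, $(\lambda_j)$, $(\gamma_j)$. Then
\[
\lim_{T\to\infty}\sup_{d\ge1}\mathcal M_\infty^d(T)=0
\quad\Longleftrightarrow\quad
\frac{\gamma_j}{\lambda_j}\ \text{is constant and}\ \sum_{j\ge1}\frac{\lambda_j}{\sigma_j}<\infty .
\]
\end{corollary}

\section{Discussion and Future Work}

A one-sided curvature bound is enough to control the annealing bias at every finite R\'enyi order, under spectral conditions of the kind previously used for KL. At infinite order the requirements are more rigid: the preconditioner must be matched, and the smoothing must be summable relative to the component covariance. The latter condition is restrictive, but Corollary~\ref{cor} shows that it is necessary.

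Like \eqref{eq:source}, our results concern continuous time and exact scores. We have not carried them over to the score-error model of \cite{bgsh} or the integrators of \cite{bgsh2}. The lower bounds use targets that depend on $T$, so they do not exclude faster rates for a fixed mixture. We also make no claim of optimality for matched preconditioners at finite orders.

\appendix

\section{Proofs of Section~\ref{sec:ald}}

The change of variables $x\mapsto\Gamma^{-1/2}x$ replaces each of the matrices $M=\Gamma,C,\Sigma_i,\Sigma$ by $\Gamma^{-1/2}M\Gamma^{-1/2}$. It preserves the divergences and all constants in our statements. We may therefore assume $\Gamma=\Id$, and we remain free to rotate coordinates. In the matched case, the time change $t\mapsto\gamma t$ first reduces to $\gamma=1$, with horizon $\gamma T$. There we may assume that $\Gamma=C=\Id$ and that $\Sigma$ is diagonal.

Write
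\[
\delta=\frac1{2T},\qquad s_t=\nabla\log\rho_t,\qquad f_t=\frac{q_t}{\rho_t},\qquad
V_t=\frac{\nabla\cdot(C\nabla\rho_t)}{\rho_t}=\Tr(C\nabla s_t)+\ip{s_t}{Cs_t}.
\]
The heat equation and the Fokker--Planck equation read
\begin{equation}\label{eq:pde}
\partial_t\rho=-\delta\,\nabla\cdot(\rho Cs)=-\delta V\rho,\qquad \partial_tq=\nabla\cdot(\rho\nabla f).
\end{equation}
The letter $c$ denotes a positive constant that may change from line to line. We begin with two standard lemmas.

\begin{lemma}\label{lem:reg}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] For $t<T$, put $\omega_{i,t}=w_i\,(\pi_i*\N(0,\kappa_tC))/\rho_t$. Then
\[
-\nabla s_t\preceq\sum_i\omega_{i,t}\,(\Sigma_i+\kappa_tC)^{-1}.
\]
\item[(ii)] For $t_1<T$, the function $\log\rho$ is smooth on $[0,t_1]\times\R^d$, where it satisfies
\[
|s_t(x)|\le c(1+|x|),\qquad |\log\rho_t(x)|+|\nabla s_t(x)|\le c(1+|x|^2),\qquad \nabla s_t\succeq-c\,\Id .
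\]
If $\rho_\star=\mu*\N(0,\Sigma)$, one may take $t_1=T$.
\item[(iii)] If $\rho_\star\in\cS(\Sigma)$ for some $\Sigma$, the bound on $|s_t|$ is uniform on $[0,T)$. This is the case whenever $\K_d^*<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\pi\in\cS(\Sigma)$ as $e^h\N(0,\Sigma)$ with $h$ convex. Gaussian conditioning gives
\[
(\pi*\N(0,B))(x)=\N(0,\Sigma+B)(x)\;\E\, e^{h(\Sigma(\Sigma+B)^{-1}x+\xi)},
\]
where $\xi$ is a centered Gaussian vector whose law does not depend on $x$. The expectation is log-convex in $x$ by H\"older's inequality, so $\pi*\N(0,B)\in\cS(\Sigma+B)$. The log-Hessian of a mixture is the $\omega$-average of the component log-Hessians plus the $\omega$-covariance of the component scores. This gives (i). Termwise differentiation is allowed because the derivatives of the smoothed components are bounded uniformly in $i$.

(ii) In both cases $\rho_t=\mu*\N(0,B)$ for a fixed law $\mu$, with $B$ in a compact set of positive-definite matrices. Thus $\rho$ is smooth and $e^{-c(1+|x|^2)}\le\rho_t(x)\le c$. Let $\xi$ be the Gaussian summand, conditioned on the sum being $x$. Then
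\[
s_t=-B^{-1}\E\xi,\qquad \nabla s_t=-B^{-1}+B^{-1}\operatorname{Cov}(\xi)B^{-1},\qquad
\E e^{\ip{\xi}{B^{-1}\xi}/2}=\frac{\det(2\pi B)^{-1/2}}{\rho_t(x)}.
\]
Jensen's inequality gives $\E|\xi|^2\le c(1+|x|^2)$, and (ii) follows.

(iii) By the proof of (i), $\rho_t\in\cS(\Sigma)$. Hence
$\log\rho_t(x+y)\ge\log\rho_t(x)+\ip{s_t(x)}y-\frac12\ip y{\Sigma^{-1}y}$. Exponentiating and integrating over $y$ yields
\[
1\ge\rho_t(x)\det(2\pi\Sigma)^{1/2}e^{\ip{s_t(x)}{\Sigma s_t(x)}/2}.
\]
A supporting hyperplane gives $\log\rho_\star\ge-c(1+|x|^2)$. By Jensen's inequality such a bound holds for $\log\rho_t$, uniformly in $t$. The bound on $s_t$ follows. Finally, if the $\Sigma_i$ have no common positive-definite lower bound, then $\sup_ik_i(\kappa)\ge c/\kappa$, so $\K_d^*=\infty$.
\end{proof}

The drift is thus locally Lipschitz with linear growth, which gives the existence statements of Section~\ref{sec:ald}. By parabolic regularity, $q$ is a positive classical solution of \eqref{eq:pde} on $[0,t_1]$. We prove the upper bounds for the pair $(\rho_t,q_t)$ with $t\le t_1<T$. Lower semicontinuity then gives them at $t=T$.

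\begin{lemma}\label{lem:fk}
Let $t\le t_1$, with $t_1$ as in Lemma~\ref{lem:reg}(ii), and let $dZ_\tau=s_{t-\tau}(Z_\tau)\,d\tau+\sqrt2\,dW_\tau$. For almost every $x$,
\[
f_t(x)=\E\Big[\exp\Big(\delta\int_0^tV_{t-\tau}(Z_\tau)\,d\tau\Big)\,\Big|\,Z_0=x\Big].
\]
\end{lemma}

\begin{proof}
Take as reference the $\sigma$-finite law of $\sqrt2\,W$ on $[0,t]$, started from Lebesgue measure. It is invariant under time reversal. Girsanov's formula applies to drifts of linear growth \cite[Corollary 3.5.16]{karatzas}. It shows that the law of $X$ has density
\[
\rho_0(y_0)\exp\Big(\frac12\int_0^t\ip{s_r(y_r)}{dy_r}-\frac14\int_0^t|s_r(y_r)|^2dr\Big)
\]
at the path $y$. By It\^o's formula for $\log\rho_r(y_r)$, this equals
\[
\sqrt{\rho_0(y_0)\rho_t(y_t)}\,\exp\int_0^t\Big(-\frac12\nabla\cdot s_r-\frac14|s_r|^2+\frac\delta2V_r\Big)(y_r)\,dr .
\]
Now start $Z$ from $\rho_t$. The same computation shows that $(Z_{t-r})_{r\le t}$ has this density with $\delta$ replaced by $-\delta$. The ratio of the two densities is $\exp(\delta\int_0^tV_r(y_r)dr)$. Taking the marginal of $y_t$ proves the lemma.
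\end{proof}

Since $V\ge-c$ on $[0,t_1]$, the ratio $f$ is bounded below there by a positive constant. By linearity, this remains true for any initial density with $\inf q_0/\rho_0>0$.

\subsection{Proof of Theorem~\ref{thm:renyi}}\label{app:renyi}

We allow any smooth initial density with $\inf q_0/\rho_0>0$, and study $F_p(t)=\int\rho_tf_t^p$. Fix an exponent $p$ with either $p\le0$ or $1<p<2T/\Lambda$. Define
\begin{equation}\label{eq:D}
D=\delta C\big(\Id+(\Id-p\delta C)^{1/2}\big)^{-1},\qquad\text{so that}\qquad \delta C+pD^2=2D .
\end{equation}
Then $D^2\preceq\eta_p\,C^2/(16T^2)$, where $\eta_p=1$ for $p\le0$ and $\eta_p=4(1+\sqrt{1-p\delta\Lambda})^{-2}$ for $p>1$. For $p>1$ we also have $D^2\succeq\delta^2C^2/4$.

\paragraph{Choice of a convex function.}
We choose $\phi\ge0$ and $\psi(v)=v^2\phi''(v)$ as follows.
\begin{itemize}
\item If $p=0$, take $\phi(v)=v-1-\log v$, so that $\psi=1$.
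\item If $p<0$, take $\phi(v)=v^p$, so that $\psi=p(p-1)\phi$.
\item If $p>1$, fix $N>1$. Take $\phi(v)=v^p$ for $v\le N$, and extend it as a $C^2$ function by requiring $\psi(v)=p(p-1)\min\{v,N\}^p$. Then $\phi'$ is bounded, $\psi\le p(p-1)\phi$, and $\phi(v)\uparrow v^p$ as $N\to\infty$.
\end{itemize}
Because $f$ is bounded below, in each case
\begin{equation}\label{eq:growth}
\phi(f)+|f\phi'(f)|+\psi(f)\le c(1+f)\qquad\text{on }[0,t_1]\times\R^d .
\end{equation}
Put $u=\nabla\log f$. The function $\psi(f)$ is locally Lipschitz, and $\nabla[\psi(f)]=\tilde p\,\psi(f)u$ almost everywhere. Here $\tilde p=p$, except that in the third case $\tilde p=0$ on $\{f>N\}$.

\paragraph{Completing the square.}
From now on $\phi,\phi',\psi$ are evaluated at $f$. We have $\partial_t(\rho\phi)=\phi'\partial_tq+(\phi-f\phi')\partial_t\rho$ and $\nabla(\phi-f\phi')=-\psi u$. Hence \eqref{eq:pde} gives
\begin{equation}\label{eq:phi}
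\partial_t(\rho\phi)=\nabla\cdot\big[\rho\nabla\phi-\delta\rho(\phi-f\phi')Cs\big]-\rho\psi\big(|u|^2+\delta\ip u{Cs}\big).
\end{equation}
The product rule gives
\[
\nabla\cdot(\rho\psi D^2s)=\rho\psi\big(|Ds|^2+\tilde p\ip u{D^2s}+\Tr(D^2\nabla s)\big).
\]
Combining these identities with $\rho\nabla\phi=\nabla(\rho\phi)-\rho\phi s$, we obtain
\begin{equation}\label{eq:key}
\partial_t(\rho\phi)=\Delta(\rho\phi)+\nabla\cdot J-\rho\psi\,\mathcal Q-\rho\psi\Tr(D^2\nabla s),
\end{equation}
where
\[
J=\rho\big[-\phi s-\delta(\phi-f\phi')Cs+\psi D^2s\big],\qquad
\mathcal Q=|u|^2+\ip u{(\delta C+\tilde pD^2)s}+|Ds|^2 .
\]
Where $\tilde p=p$, identity \eqref{eq:D} gives $\mathcal Q=|u+Ds|^2$. Where $\tilde p=0<p$, we have $\mathcal Q\ge|u+\delta Cs/2|^2$. Thus $\mathcal Q\ge0$ everywhere.

\paragraph{Integration.}
Test \eqref{eq:key} against $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is a smooth, radially decreasing, compactly supported cutoff equal to $1$ near the origin. By \eqref{eq:growth} and Lemma~\ref{lem:reg}(ii),
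\[
\rho\phi\le c(\rho+q),\qquad |J|\le c(1+|x|)(\rho+q).
\]
The terms containing $\Delta\chi_R$ and $\nabla\chi_R$ therefore tend to zero as $R\to\infty$, by dominated convergence. We drop $\mathcal Q$, and bound the last term of \eqref{eq:key} by Lemma~\ref{lem:reg}(i). With $\bar k_r=\sum_i\omega_{i,r}k_i(\kappa_r)$, this gives
\begin{equation}\label{eq:integrated}
\int\rho_t\phi(f_t)\le\int\rho_0\phi(f_0)+\frac{\eta_p}{T^2}\int_0^t\!\!\int\rho_r\,\psi(f_r)\,\bar k_r\,dx\,dr .
\end{equation}
Note that $0\le\bar k_r\le\sup_ik_i(\kappa_r)$ and $\int\rho_r\bar k_r=\sum_iw_ik_i(\kappa_r)$.

For $p=0$, inequality \eqref{eq:integrated} yields $\KL(\rho_t\|q_t)\le\KL(\rho_0\|q_0)+\K_d/T$. For $p\ne0$ we may assume $\K_d^*<\infty$. Gr\"onwall's lemma, followed by $N\to\infty$ when $p>1$, then gives
\begin{equation}\label{eq:Fp}
F_p(t)\le F_p(0)\exp\big(p(p-1)\eta_p\K_d^*/T\big).
\end{equation}
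Now let $q_0=\rho_0$. The choice $p=1-\alpha$ gives $\Ren_\alpha(\rho_t\|q_t)\le\alpha\K_d^*/T$. The choice $p=\alpha$ gives (b) for $\alpha>1$, and $\alpha=1$ follows by letting $\alpha\downarrow1$.

\paragraph{Recovering the weights.}
Let $p=1-\alpha<0$ and $\hat\rho_r=\rho_rf_r^p/F_p(r)$. Jensen's inequality gives $F_p\ge1$. By Pinsker's inequality and \eqref{eq:Fp} with exponent $2p$,
\[
\mathrm{TV}(\hat\rho_r,\rho_r)^2\le\tfrac12\Ren_2(\hat\rho_r\|\rho_r)\le\tfrac12\log F_{2p}(r)\le(\alpha-1)(2\alpha-1)\K_d^*/T=:\zeta^2 .
\]
Hence $\int\hat\rho_r\bar k_r\le\sum_iw_ik_i(\kappa_r)+\zeta\sup_ik_i(\kappa_r)$. The inner integral in \eqref{eq:integrated} equals $p(p-1)F_p(r)\int\hat\rho_r\bar k_r$. Gr\"onwall's lemma now gives $\log F_p(t)\le\alpha(\alpha-1)(\K_d+\zeta\K_d^*)/T$, which completes (a). \qed

\subsection{Proof of Theorem~\ref{thm:pointwise}}

Lemma~\ref{lem:reg}(i), applied with the single component $\rho_\star$, gives $V_t\ge-\Tr(C(\Sigma+\kappa_tC)^{-1})$. Moreover,
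\[
\delta\int_0^T\Tr\big(C(\Sigma+\kappa_tC)^{-1}\big)\,dt=\tfrac12\log\det(\Id+\Sigma^{-1}C).
\]
Part (a) therefore follows from Lemma~\ref{lem:fk}.

When $C=\Id$ we have $V=\nabla\cdot s+|s|^2$. The next lemma shows that the expected time integral of $-V$ along $Z$ then grows at most logarithmically.

\begin{lemma}\label{lem:heat}
Let $b$ be a smooth vector field on $[0,t]\times\R^d$ with $|b|\le c(1+|x|)$ and $|\nabla b|\le c(1+|x|^2)$. Suppose that $\partial_jb_j\ge-L_j$, where $L_j>0$. Let $dZ_\tau=b(\tau,Z_\tau)d\tau+\sqrt2\,dW_\tau$ and $Z_0\sim\N(m,\eta\,\Id)$, with any $m\in\R^d$ and $\eta>0$. Then
\[
-\E\int_0^t\big(\nabla\cdot b+|b|^2\big)(\tau,Z_\tau)\,d\tau\le\frac12\sum_{j=1}^d\log(1+2tL_j).
\]
\end{lemma}

\begin{proof}
We compare the law $\nu_\tau$ of $Z_\tau$ with a spreading Gaussian $g_\tau=\N(m,\Diag(S_j(\tau)))$. Its variances solve
\[
S_j'=2(1-z_j-z_j^2),\qquad z_j=\min\{L_jS_j,\tfrac12\},\qquad S_j(0)=\eta .
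\]
They are increasing. Put $\xi_j=(x_j-m_j)/S_j$. Then $g$ solves the Fokker--Planck equation with drift $\tilde b_j=-(z_j+z_j^2)\xi_j$. Set $r=\nabla\log(\nu/g)$ and $a=b-\tilde b$.

\emph{Step 1: the entropy identity.} We claim that
\begin{equation}\label{eq:entropy}
\KL(\nu_t\|g_t)+\int_0^t\E|r-a/2|^2\,d\tau=\frac14\int_0^t\E|a|^2\,d\tau<\infty .
\end{equation}
The right side is finite because $a$ grows linearly. Choose continuous functions $0\le\zeta_N\uparrow1$ with compact support in $(0,\infty)$. Define $\phi_N$ by $v\phi_N''(v)=\zeta_N(v)$ and $\phi_N(1)=\phi_N'(1)=0$. With $v=\nu/g$ and $H=g\phi_N(v)$, the two Fokker--Planck equations give
\[
\partial_\tau H-\Delta H+\nabla\cdot\big(H\tilde b+\nu\phi_N'(v)a\big)
=\nu\,\zeta_N(v)\big(\tfrac14|a|^2-|r-a/2|^2\big).
\]
Here $\phi_N'$ is bounded and $0\le H\le c_N(\nu+g)$. We test against $\chi_R$, and the cutoff terms vanish as in Appendix~\ref{app:renyi}. Letting $R\to\infty$ and then $N\to\infty$ proves \eqref{eq:entropy} by monotone convergence. Consequently $r\in L^2(\nu_\tau\,d\tau)$, and
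\begin{equation}\label{eq:positive}
\int_0^t\E\big[\ip ra-|r|^2\big]\,d\tau\ge0 .
\end{equation}

\emph{Step 2: one coordinate.} Fix $j$ and omit it from the notation. We have $\partial_j\log\nu=r-\xi$, which lies in $L^2(\nu_\tau)$ for almost every $\tau$. Integration by parts gives
\[
\E[b(r-\xi)]=-\E[\partial_jb]\le L,\qquad \E[\xi(\xi-r)]=1/S .
\]
With $y=b+z\xi$ and $a=b+(z+z^2)\xi$, expanding both sides shows that
\[
\big[b(r-\xi)-b^2\big]+\big[ra-r^2\big]
=(1-2z)\,b(r-\xi)+z^2\xi(\xi-r)-\big[y^2+r^2-(1+2z)yr\big].
\]
The last bracket is nonnegative, since $0\le z\le\frac12$. Taking expectations,
\begin{equation}\label{eq:coordinate}
-\E[\partial_jb+b^2]+\E[ra-r^2]\le\ell:=(1-2z)L+z^2/S .
\end{equation}

\emph{Step 3: the decay of $\ell$.} While $LS<\frac12$, we have $\ell=L(1-z)$ and
\[
(1/\ell)'=\frac{2(1-z-z^2)}{(1-z)^2}\ge2,
\]
because $z\ge2z^2$. Once $LS\ge\frac12$, we have $\ell=1/(4S)$ and $S'=\frac12$, so $(1/\ell)'=2$. The function $\ell$ is continuous and $\ell(0)\le L$. Therefore $\ell(\tau)\le L/(1+2L\tau)$. Sum \eqref{eq:coordinate} over $j$, integrate in time, and use \eqref{eq:positive}.
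\end{proof}

To prove (b), take $\Gamma=C=\Id$ and $\Sigma=\Diag(\sigma_j)$, and fix $t<T$. By Lemma~\ref{lem:reg}, the field $b(\tau,\cdot)=s_{t-\tau}$ satisfies the hypotheses of Lemma~\ref{lem:heat} with $L_j=1/\sigma_j$. Lemma~\ref{lem:fk} and Jensen's inequality give
\[
\int\log f_t\;d\N(m,\eta\,\Id)\ge\delta\,\E\int_0^tV_{t-\tau}(Z_\tau)\,d\tau\ge-\frac1{4T}\sum_j\log\Big(1+\frac{2T}{\sigma_j}\Big)=-\epsilon_T .
\]
The function $\log f_t$ is continuous, and $-c\le\log f_t\le q_t+c(1+|x|^2)$ with $q_t$ integrable. The left side therefore tends to $\log f_t(m)$ as $\eta\downarrow0$. Thus $q_t\ge e^{-\epsilon_T}\rho_t$ everywhere. Letting $t\uparrow T$ proves \eqref{eq:pointwise}. \qed

\section{Proofs of Section~\ref{sec:optimal}}

We first show that $\mathcal M_\alpha^d(T)$ does not change if all targets $\mu*\N(0,\Sigma)$ are allowed. Let finitely supported laws $\mu_n$ converge weakly to $\mu$. The annealed densities and scores then converge locally uniformly on $[0,T]\times\R^d$, and the initial densities converge in $L^1$. The limiting drift is locally Lipschitz with linear growth. Couple the initial points maximally, use the same Brownian motion, and apply Gr\"onwall's lemma up to the exit from a large ball. This shows that the output laws converge weakly. The claim follows from lower semicontinuity.

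\subsection{Proof of Theorem~\ref{thm:optimal}(a)}

The upper bound follows from Theorems~\ref{thm:renyi}(a) and~\ref{thm:pointwise}(a). For the lower bound, take $\Gamma=\Id$ and $C=\Diag(\lambda_j)$ with $\lambda_1>\lambda_2$. All constants below depend only on $d,\Sigma,C$.

\begin{proposition}\label{prop:ratchet}
There are $\theta_0,c_1,c_2>0$ with the following property. Whenever $T^{-1/2}\le\theta\le\theta_0$, there are a target $\rho_\star=\mu*\N(0,\Sigma)$ and a half-space $A$ such that
\[
f_T\le e^{-c_1\theta}\ \text{ a.e.\ on }A,\qquad \rho_\star(A)\ge e^{-c_2\theta^2T}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a periodic profile that transports mass.}
Let $[\,\cdot\,]_{\rm av}$ denote the average over $(\R/2\pi\mathbb Z)^d$. Set
\[
n_1=e_1+2e_2,\qquad n_2=e_1-2e_2,\qquad n_3=-2e_1,\qquad
P=1+\varepsilon\sum_{l=1}^3\sin\ip{n_l}x,
\]
with $0<\varepsilon\le1/6$ to be chosen. For $\kappa\in[0,1]$ put $\Sigma_\kappa=\Sigma+\kappa C$. Then
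\[
P_\kappa:=P*\N(0,\Sigma_\kappa)=1+\varepsilon U,\qquad U=\sum_la_l\sin\ip{n_l}x,\qquad a_l=e^{-\ip{n_l}{\Sigma_\kappa n_l}/2}.
\]
Define
\[
s^\circ=\nabla\log P_\kappa,\qquad V^\circ=\nabla\cdot(C\nabla P_\kappa)/P_\kappa,\qquad \cL^\circ=\Delta+\ip{s^\circ}\nabla .
\]
If $g$ is smooth and periodic with $[gP_\kappa]_{\rm av}=0$, the equation $\cL^\circ h=g$ has a unique periodic solution of mean zero. This solution is smooth in $(\kappa,x)$ when $g$ is. Let
\[
\cL^\circ h_0=-V^\circ,\qquad b_\kappa=[P_\kappa\nabla h_0]_{\rm av}.
\]
Only the first two entries of $b_\kappa$ can be nonzero, since $h_0$ depends only on $x_1,x_2$. We claim that, uniformly in $\kappa$,
\begin{equation}\label{eq:pump}
b_\kappa=\tfrac4{25}(\lambda_1-\lambda_2)\,a_1a_2a_3\,\varepsilon^3e_1+O(\varepsilon^4).
\end{equation}

Let $\Pi$ be the $L^2$ projection onto periodic gradient fields. At a frequency $n\neq0$ it acts as $\Pi_n=nn^\top/|n|^2$. The equation for $h_0$ is equivalent to $\nabla h_0=-\varepsilon\Pi(C\nabla U)-\varepsilon\Pi(U\nabla h_0)$. Since $b_\kappa=\varepsilon[U\nabla h_0]_{\rm av}$, the Neumann series gives
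\[
b_\kappa=-\varepsilon^2\big[U\,\Pi(C\nabla U)\big]_{\rm av}+\varepsilon^3\big[U\,\Pi\big(U\,\Pi(C\nabla U)\big)\big]_{\rm av}+O(\varepsilon^4).
\]
We have $\Pi(C\nabla U)=\sum_la_l\bar\lambda_ln_l\cos\ip{n_l}x$, where $\bar\lambda_l=\ip{n_l}{Cn_l}/|n_l|^2$. The term of order $\varepsilon^2$ vanishes, because sines are orthogonal to cosines.

In the cubic term, the only frequency triples with sum zero are the permutations of $(n_1,n_2,n_3)$ and of $(-n_1,-n_2,-n_3)$. The Fourier coefficient of $U$ at $\pm n_l$ is $\pm a_l/(2\mathrm i)$. The coefficient of $\varepsilon^3$ is therefore
\[
-\frac{a_1a_2a_3}4\sum_{l\ne l'}\bar\lambda_{l'}\Pi_{n_l}n_{l'}
=-\frac{a_1a_2a_3}4\Big(\sum_l\Pi_{n_l}-\Id\Big)\sum_{l}\bar\lambda_{l}n_{l}.
\]
Here $\bar\lambda_1=\bar\lambda_2=(\lambda_1+4\lambda_2)/5$ and $\bar\lambda_3=\lambda_1$, so $\sum_l\bar\lambda_ln_l=-\frac85(\lambda_1-\lambda_2)e_1$. Also $(\sum_l\Pi_{n_l}-\Id)e_1=\frac25e_1$. This proves \eqref{eq:pump}.

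We now fix $\varepsilon$ so small that, for some $b_*>0$ and all $\kappa\in[0,1]$,
\begin{equation}\label{eq:bstar}
\ip{b_\kappa}{e_1}\ge b_*,\qquad|\ip{b_\kappa}{e_2}|\le b_*/4 .
\end{equation}
Since $[P_\kappa s^\circ]_{\rm av}=0$, we can also define a periodic vector field $h_1$ and a periodic function $h_2$ by
\[
\cL^\circ h_1=b_\kappa-\nabla h_0-2Cs^\circ,\qquad \cL^\circ h_2=-\ip{s^\circ}{e_1}.
\]

\emph{Step 2: a slowly varying envelope.}
For $T^{-1/2}\le\theta\le1$, let $\mu$ have density proportional to $GP$, where
\[
G(x)=\prod_j\frac1{\cosh(\theta x_j)},\qquad \vartheta(x)=\nabla\log G(x)=\big(-\theta\tanh(\theta x_j)\big)_j .
\]
Then $\vartheta=O(\theta)$, and its derivatives of orders one to three are $O(\theta^2)$. All error terms from here on are uniform in $x,\kappa,\theta,T$.

Write $G(x+\xi)=G(x)e^{\ip{\vartheta(x)}\xi+Q(x,\xi)}$. We have $|Q|\le c\theta|\xi|$. In addition, $Q$ and its first two $x$-derivatives are bounded by $c\theta^2|\xi|^2$. For $\xi\sim\N(0,\Sigma_\kappa)$ and $y=x+\Sigma_\kappa\vartheta(x)$, a Gaussian shift gives
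\[
\E\big[e^{\ip\vartheta\xi}P(x+\xi)\big]=e^{\ip\vartheta{\Sigma_\kappa\vartheta}/2}P_\kappa(y).
\]
The annealed density at level $\kappa$ is thus proportional to $G(x)(P_\kappa(y)+O(\theta^2))$, where the remainder has its first two derivatives $O(\theta^2)$ as well. Since $P_\kappa\ge\frac12$, $\nabla y=\Id+O(\theta^2)$ and $\nabla^2y=O(\theta^2)$, it follows that
\[
s(x)=s^\circ(y)+\vartheta(x)+O(\theta^2),\qquad
V(x)=V^\circ(y)+2\ip{\vartheta(x)}{Cs^\circ(y)}+O(\theta^2).
\]
Let $\cL=\Delta+\ip s\nabla$. For smooth periodic $h$ we get $\cL[h(y)]=(\cL^\circ h)(y)+\ip\vartheta{\nabla h(y)}+O(\theta^2)$. With $H(\kappa,x)=h_0(y)+\ip{\vartheta(x)}{h_1(y)}$, the equations of Step 1 give
\begin{equation}\label{eq:correctors}
V+\cL H=\ip{b_\kappa}{\vartheta}+O(\theta^2),\qquad \cL\big[x_1+h_2(y)\big]=O(\theta).
\end{equation}
The functions $H$ and $h_2(y)$ are uniformly bounded, together with their first derivatives in $x$ and $\kappa$.

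\emph{Step 3: the density ratio.}
Apply Lemma~\ref{lem:fk} with $t=T$ and $Z_0=x$. At time $\tau$, the process $Z$ sees the level $\kappa=\tau/T$. It\^o's formula for $H(\tau/T,Z_\tau)$, together with \eqref{eq:correctors} and $1/T\le\theta^2$, gives
\[
\delta\int_0^TV_{T-\tau}(Z_\tau)\,d\tau=\tfrac12Y+\delta M_T+O(\theta^2),\qquad
Y=\int_0^1\ip{b_\kappa}{\vartheta(Z_{\kappa T})}\,d\kappa .
\]
Here $M$ is a continuous martingale with $M_0=0$ and quadratic variation at most $cT$. Thus $\log\E e^{2\delta M_T}\le c/T\le c\theta^2$. Since $|Y|\le c\theta$, we also have $\log\E e^Y\le\E Y+c\theta^2$. By the Cauchy--Schwarz inequality, for almost every $x$,
\begin{equation}\label{eq:logf}
\log f_T(x)\le\tfrac12\E Y+c\theta^2 .
\end{equation}
The second identity in \eqref{eq:correctors} and It\^o's formula give, for $\tau\le T$,
\[
\E|Z_{\tau,1}-x_1|\le c(\theta T+\sqrt T+1)\le c_3\theta T .
\]
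Let $A=\{x_1\ge(2+10c_3)\theta T\}$ and take $x\in A$. For each $\tau$, Markov's inequality shows that $\theta Z_{\tau,1}\ge2\theta^2T\ge2$ with probability at least $9/10$. Hence $\E\tanh(\theta Z_{\tau,1})\ge\frac12$, and \eqref{eq:bstar} gives $\E Y\le-b_*\theta/4$. By \eqref{eq:logf}, $\log f_T\le-b_*\theta/16$ on $A$ once $\theta\le\theta_0$, for a sufficiently small $\theta_0$.

Finally, for such $\theta$, Step 2 shows that $\rho_\star$ is comparable to $G/\int G$. Hence $\rho_\star(A)\ge ce^{-(2+10c_3)\theta^2T}$. Because $\theta^2T\ge1$, this is at least $e^{-c_2\theta^2T}$.
\end{proof}

We now deduce the lower bound for large $T$. For $\alpha=\infty$, take $\theta=\theta_0$. For finite $\alpha$, put $\beta=\alpha-1$ and distinguish two cases.

Suppose that $\beta\ge(2c_2/c_1)\sqrt T$. Then $\theta=\min\{\theta_0,c_1\beta/(2c_2T)\}$ is admissible, and
\[
\Ren_\alpha(\rho_\star\|q_T)\ge\frac1\beta\log\int_A\rho_\star f_T^{-\beta}\ge c_1\theta-\frac{c_2\theta^2T}\beta\ge\frac{c_1\theta}2\ge c\min\{\alpha/T,1\}.
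\]

Otherwise take $\theta=T^{-1/2}$. Let $\phi(v)=(v^{-\beta}-1)/\beta+v-1$, interpreted as a limit when $\beta=0$. This function is nonnegative, vanishes to second order at $1$, and satisfies $\phi''\ge\alpha$ on $(0,1]$. Therefore
\[
\frac{e^{\beta\Ren_\alpha(\rho_\star\|q_T)}-1}\beta=\int\rho_\star\phi(f_T)\ge e^{-c_2}\,\frac\alpha2\,\big(1-e^{-c_1\theta}\big)^2\ge\frac{c\alpha}T ,
\]
where the left side is the KL divergence if $\beta=0$. In this case $\alpha\beta/T$ is bounded, so $\Ren_\alpha(\rho_\star\|q_T)\ge c\alpha/T$. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}(b)}

The upper bound is \eqref{eq:pointwise}. For the lower bound, take $\Gamma=C=\Id$ and $\Sigma$ diagonal. For a product target the coordinates of ALD are independent, and $\Ren_\infty$ is additive. It therefore suffices to treat $d=1$, with $\Sigma=\sigma$.

We place a narrow peak on a broad background. Fix $w\in(0,1)$, and for large $T$ set
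\[
R=\frac{\sqrt T}{\log T},\qquad \mu(x)=w\,\frac{e^{-|x|}}2+(1-w)\frac{e^{-|x|/R}}{2R},\qquad\rho_\star=\mu*\N(0,\sigma).
\]
Constants may depend on $w$ and $\sigma$. Since $\log\mu$ is $1$-Lipschitz, $|s_t|\le1$.

For $x\ge0$ we have $\mu([x,\infty))\le R\mu(x)$. For a bounded smooth $h$ with $h(0)=0$, this gives $\int_0^\infty h^2\mu\le2R\int_0^\infty|hh'|\mu$. By Cauchy--Schwarz and symmetry, $\mu$ has Poincar\'e constant at most $4R^2$. Poincar\'e constants are subadditive under convolution, so every $\rho_t$ has Poincar\'e constant at most $C_{\rm P}=4R^2+\sigma+1$.

\paragraph{An approximate solution.}
Let
\[
a=\frac{\delta}{1+\delta}=\frac1{2T+1},\qquad \mathcal Z=\int\rho_0^{1-a},\qquad m_t=\rho_t^{1-a}/\mathcal Z .
\]
By \eqref{eq:pde}, $\partial_tm=-a(s'+s^2)m$, while $(m'-sm)'=-a(s'+(1-a)s^2)m$. Thus
\[
\partial_tm-(m'-sm)'=-a^2s^2m ,
\]
and in particular $\int m_t\le1$. Let $\tilde q_t$ be the law of ALD started from $m_0$. Duhamel's formula gives $\|\tilde q_T-m_T\|_{L^1}\le a^2T=O(1/T)$.

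\paragraph{Forgetting the initial law.}
Put $h=(q-\tilde q)/\rho$, which has mean zero under $\rho$. We have $cR^{-1}e^{-|x|/R}\le\rho_0\le\frac12$. Hence $\mathcal Z\ge1$, and
\[
\int\rho_0h_0^2\le\int\rho_0^{1-2a}\le(R/c)^{2a}\int\rho_0\,e^{2a|x|/R}=O(1).
\]
By \eqref{eq:Fp} with $p=2$, applied to $q$ and to $\tilde q$, the integral $\int\rho_th_t^2$ is bounded on $[0,T]$. This justifies the use of cutoffs in the following consequence of \eqref{eq:pde}, understood in integrated form:
\[
\frac d{dt}\int\rho h^2=-2\int\rho\,(h')^2-2\delta\int\rho\,s\,hh'
\le-\int\rho\,(h')^2+\delta^2\int\rho h^2
\le-(C_{\rm P}^{-1}-\delta^2)\int\rho h^2 .
\]
Since $T/C_{\rm P}\ge c\log^2T$, we obtain $\|q_T-\tilde q_T\|_{L^1}=O(1/T)$. Consequently $\|q_T-m_T\|_{L^1}=O(1/T)$.

\paragraph{The mass of the peak.}
Differential entropy is concave and increases under convolution. By Jensen's inequality,
\[
\log\mathcal Z\ge-a\int\rho_0\log\rho_0\ge-a\int\mu\log\mu\ge a(1-w)\log R .
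\]
On $A=[-1,1]$ we have $\rho_\star\ge c$, so $m_T\le c^{-a}\rho_\star/\mathcal Z$ there. It follows that $q_T(A)/\rho_\star(A)\le R^{-a(1-w)}+O(1/T)$. Therefore
\[
\Ren_\infty(\rho_\star\|q_T)\ge a(1-w)\log R-O(1/T)=(1-w-o(1))\frac{\log T}{4T}.
\]
Since $w\in(0,1)$ was arbitrary, the proof is complete. \qed

\subsection{Proof of Corollary~\ref{cor}}

Suppose that $\gamma_j=\gamma\lambda_j$ and $\sum_j\lambda_j/\sigma_j<\infty$. By \eqref{eq:pointwise},
\[
\sup_d\mathcal M^d_\infty(T)\le\sum_{j\ge1}\frac1{4\gamma T}\log\Big(1+\frac{2\gamma T\lambda_j}{\sigma_j}\Big).
\]
The $j$th term tends to zero and is at most $\lambda_j/(2\sigma_j)$. The sum tends to zero by dominated convergence.

Conversely, suppose that $\sup_d\mathcal M^d_\infty(T)\to0$. Theorem~\ref{thm:optimal}(a), applied in each dimension, forces $\gamma_j=\gamma\lambda_j$ for a single $\gamma$. Take the target $\N(0,\Sigma)$. The $j$th coordinate of $X_t$ is then a centered Gaussian with variance $\sigma_j+\kappa_t\lambda_j+v_j(t)$, where
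\[
v_j'=\frac{\lambda_j}T-\frac{2\gamma\lambda_jv_j}{\sigma_j+\kappa_t\lambda_j},\qquad v_j(0)=0 .
\]
Thus $v_j\ge0$ and $v_j'\ge\lambda_j/T-2\gamma\lambda_jv_j/\sigma_j$. Solving this inequality gives
\[
\mathcal M_\infty^d(T)\ge\frac12\sum_{j\le d}\log\Big(1+\frac{v_j(T)}{\sigma_j}\Big)
\ge\frac12\sum_{j\le d}\log\Big(1+\frac{1-e^{-2\gamma T\lambda_j/\sigma_j}}{2\gamma T}\Big).
\]
If $\sum_j\lambda_j/\sigma_j=\infty$, the right side diverges as $d\to\infty$ for every $T$, a contradiction. \qed

\end{document}
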